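# A Constant-Factor Approximation for Spectral Embedding of k-Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a weighted graph with Laplacian $L_G$, the $k$-clique embedding problem asks for a partition $\Gamma$ into $k$ clusters that maximizes $\lambda$ subject to $L_G\succeq\lambda K_\Gamma$. Here $K_\Gamma$ is the Laplacian of the union of normalized cliques on the clusters. Awasthi, Charikar, Krishnaswamy and Sinop gave an $O(k)$-approximation, showed that their relaxation can do no better, and asked whether a better ratio is possible if extra clusters are allowed.

We give a deterministic polynomial-time $O(1)$-approximation that uses exactly $k$ clusters. It makes no assumption on the spectrum, the degrees or the cluster sizes. We also show that approximation within any factor below $35/34$ is NP-hard, so the ratio is optimal up to its numerical value.

## 1 Introduction

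Most graph partitioning objectives judge a partition by the edges it cuts. One can also judge it by how well the graph holds each cluster together. Awasthi, Charikar, Krishnaswamy and Sinop [4] proposed a spectral objective of the second kind and tied it to $k$-means and to the effective resistance embedding. This paper determines its approximability up to a constant.

The problem is as follows. The input is an integer $1\le k<n$ and a connected graph $G$ on $V=[n]$, with nonnegative rational weights and Laplacian $L_G=D-A$. (For regular graphs, using the normalized Laplacian only rescales the objective.) For a partition $\Gamma$ of $V$, let $K_\Gamma$ be the projection that subtracts from a vector its mean on each cluster. The goal is to find a partition into $k$ nonempty clusters that maximizes
$$\lambda(\Gamma)=\max\{\lambda: L_G\succeq\lambda K_\Gamma\}.$$
We write $\lambda_{\mathsf{OPT}}$ for the optimum. In words, for every function on the vertices, the variance inside the clusters should be small compared with the energy of the function in $G$.

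The main theorem of [4] finds $\Gamma$ with $\lambda(\Gamma)\ge\lambda_{\mathsf{OPT}}/O(k)$, and it comes with an $\Omega(k)$ integrality gap. That paper asks whether $O(k)$ clusters permit a polylogarithmic ratio (Remark 4.4), and suggests a constant bi-criteria ratio as a goal (Section 8).

We show that **a partition into exactly $k$ clusters with $\lambda(\Gamma)\ge\lambda_{\mathsf{OPT}}/O(1)$ can be found in deterministic polynomial time** (Theorem 4.1). The constant is absolute but very large, and we have not tried to optimize it. We also show that there is no approximation scheme unless P = NP (Section 4.1). Our algorithm avoids the integrality gap by generating new valid inequalities as it runs (Section 3). Its two main subroutines are analyzed in Sections 5 and 6. In Section 7 we insert the new ratio into the cluster recovery argument of [4].

### 1.1 Related Work

The $O(k)$ ratio of [4] is the best published bound that we know for general graphs. On the resistive embedding, the objective becomes clustering in spectral norm, which was studied by Kumar and Kannan [15] and by Awasthi and Sheffet [5]. The closest later work is by Sinop [23]. For a matrix with $k$ orthonormal rows whose optimal squared residual norm is $\varepsilon$, he finds a clustering with squared residual norm $O(\sqrt\varepsilon)$. This removes the dependence on $k$, but it is not a multiplicative guarantee, and the resistive embedding is not orthonormal.

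Other work finds clusters with good inner and outer conductance [13, 21, 22, 24], often under a gap assumption, or with small resistance diameter [1]. None of these papers gives an approximation ratio for $\lambda(\Gamma)$ on general graphs.

The objective is also related to spectral thinness [11], and hence to the Kadison–Singer theorem of Marcus, Spielman and Srivastava [19]. Polynomial-time versions of that theorem have appeared in recent preprints, including [9, 12, 14]. We use the one of Ezeunala and Jiang [9] as a black box to assign vertices to clusters that have already been chosen. It does not tell us which clusters to choose.

### 1.2 From O(k) clusters to exactly k

A fractional solution can be rounded to $O(k)$ clusters at constant loss. The difficulty lies in removing the surplus. We sort clusters by their *capacity*, the effective conductance between a cluster and the vertices that are close to it in effective resistance.

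A constant fraction of the clusters of large capacity can be dissolved simultaneously, at constant loss. This step relies on $L_G$ being a graph Laplacian, and it has no evident analogue for arbitrary point sets.

Clusters of small capacity cannot be treated this way. However, if there are too many of them, one contains a *core*, a set that holds the majority of some cluster of every optimal partition. We set the core aside and start again with a smaller budget. Cores have local certificates of quality, so the loss does not grow with the number of restarts. If the fractional solution cannot pay for the cores found so far, we obtain a violated inequality.

Several ingredients are borrowed. The one-step smoothing in Section 5 is from [4]. The local search there combines the barrier idea of [6], determinant-based local search [18], and standard arguments for facility location and $k$-median [7, 8]. Disjointly supported Lipschitz test functions, used in Section 6, are familiar from higher-order Cheeger inequalities [16]. Sinop [23] also builds clusters from cores, defined differently. The outer loop is the round-or-cut method (see [2, 3]), and Appendix A uses the bit-by-bit rounding of [17].

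## 2 Preliminaries

### 2.1 Linear Algebra

We write $\|\cdot\|$ for the Euclidean and operator norms, $B[f]=f^TBf$, $z^{\otimes2}=zz^T$, and $A\bullet B=\operatorname{Tr}(AB)$. The indicator vector of $S$ is $\mathbf e_S$, and $\mathbf e=\mathbf e_V$. For a matrix $X$ and a vector $y$, let $X(S,T)=\sum_{u\in S,v\in T}X_{uv}$ and $y(S)=\sum_{v\in S}y_v$. All algorithms are deterministic and take rational inputs.

**Lemma 2.1.** *Let $N\succ0$ and $A,B\succeq0$. Put $a=N^{-1}\bullet A$ and $b=N^{-1}\bullet B$, and suppose $b<1$. Then $N+A-B\succ0$ and $\det(N+A-B)\ge(1+a)(1-b)\det N$.*

*Proof.* We have $\det(N+A)\ge(1+a)\det N$. The matrix $E=(N+A)^{-1/2}B(N+A)^{-1/2}$ is positive semidefinite (PSD) with trace at most $b$. Hence $I-E\succ0$ and $\det(I-E)\ge1-b$. □

**Theorem 2.2** ([9, Theorem 1.1]). *Given rational Hermitian matrices $H_1,\dots,H_N$ of rank at most one, one can find in polynomial time signs $s_i\in\{\pm1\}$ with $\|\sum_is_iH_i\|\le13\|\sum_iH_i^2\|^{1/2}$.*

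We use this through the following consequence, proved in Appendix A.

**Lemma 2.3.** *Let $\kappa$ be a power of $4$. Let $u_1,\dots,u_m$ be random vectors with explicitly given finite distributions, such that $\|u_i\|^2\le\kappa$ always and $\sum_i\mathbb E\,u_i^{\otimes2}\preceq\kappa I$. In polynomial time one can choose an outcome of each $u_i$ so that $\sum_iu_i^{\otimes2}\preceq2^{15}\kappa I$.*

We also need the ellipsoid method in the following form [10, Theorem 6.4.1]. Given a strong separation oracle for a rational polytope and a bound on the encoding length of its vertices, one can find a point of the polytope, or decide that it is empty, in oracle-polynomial time.

### 2.2 Graphs

Let $L$ be the Laplacian of a connected graph with weights $w_{uv}$, so that $L[f]=\sum_{u<v}w_{uv}(f_u-f_v)^2$. A *resistive embedding* is a matrix $Y$, with columns $Y_v$, such that $Y^TY=L^\dagger$.

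A rational $Y$ can be computed in polynomial time. Gaussian elimination writes $L^\dagger$ as a nonnegative rational combination of matrices $z^{\otimes2}$ with $z$ rational. Each coefficient $a/b=ab/b^2$ is a short sum of rational squares, as one sees by expanding $ab$ in base $4$.

Since $Y$ equals $L^{\dagger/2}$ up to an isometry, $YLY^T$ is an orthogonal projection. Moreover, for every $B\succeq0$ with $B\mathbf e=0$,
$$B\preceq CL\iff YBY^T\preceq CI.\tag{1}$$
The effective resistance is
$$R(u,v)=\|Y_u-Y_v\|^2=\max_{f\text{ nonconstant}}\frac{(f_u-f_v)^2}{L[f]}.\tag{2}$$

### 2.3 Partitions

For a nonempty set $S$, define the symmetric matrix $K_S$ by
$$K_S[f]=\min_{c\in\mathbb R}\sum_{v\in S}(f_v-c)^2=\frac1{2|S|}\sum_{u,v\in S}(f_u-f_v)^2.$$
For a family $\Gamma$ of disjoint nonempty sets, $K_\Gamma=\sum_{S\in\Gamma}K_S$ is an orthogonal projection. Splitting a cluster can only decrease $K_\Gamma$ in the PSD order. It therefore suffices to find a partition with *at most* $k$ clusters.

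For a partition $\Gamma$ of $V$ and $g\in\mathbb R^\Gamma$, let $\hat g\in\mathbb R^V$ take the value $g_S$ on each cluster $S$. The graph obtained by contracting the clusters is connected, and its Laplacian satisfies $L_\Gamma[g]=L[\hat g]$. By (2), its effective resistances satisfy
$$R_\Gamma(S,T)\le R(u,v)\qquad\text{for all }u\in S,\ v\in T.\tag{3}$$

## 3 Embedding k-Cliques at a Fixed Scale

In Sections 3, 5 and 6, $L$ is the Laplacian of a connected graph with $L\preceq2I$. Section 4 reduces the general problem to this case.

The *cost* of a family $\Gamma$ of disjoint sets is the least $C$ with $K_\Gamma\preceq CL$. A $k$-partition of $V$ is *feasible* if its cost is at most $1$. Let
$$\mathcal P=\operatorname{conv}\{I-K_\Gamma:\ \Gamma\text{ feasible}\}.$$
Given a matrix $X$, we will either find a partition of constant cost or separate $X$ from $\mathcal P$.

### 3.1 Necessary Conditions

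Call $X$ *admissible* if

- (a) $X$ is symmetric and nonnegative, and $X\mathbf e=\mathbf e$;
- (b) $I-X\preceq L$;
- (c) $X_{uv}=0$ whenever $R(u,v)>2$.

Under (a), we have $(I-X)[f]=\frac12\sum_{u,v}X_{uv}(f_u-f_v)^2$.

Every $X\in\mathcal P$ is admissible. For $X=I-K_\Gamma$ with $\Gamma$ feasible, (a) and (b) are immediate. If $u,v$ share a cluster, then $(f_u-f_v)^2\le2K_\Gamma[f]\le2L[f]$, which gives (c). The three conditions are preserved by convex combinations.

**Definition 3.1.** For a nonempty $S\subseteq V$, let $N(S)=\{v\notin S: R(u,v)\le2\text{ for some }u\in S\}$ and
$$\operatorname{cap}(S)=\min\{L[f]: f=1\text{ on }S,\ f=0\text{ on }N(S)\}.$$
The set $S$ is *leaky* if $\operatorname{cap}(S)\ge|S|/100$.

The capacity is computed by solving a linear system. Applying (b) and (c) to the minimizing $f$ gives, for every admissible $X$,
$$X(S,V\setminus S)\le(I-X)[f]\le\operatorname{cap}(S).\tag{4}$$

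**Definition 3.2.** Fix an admissible $X$. A nonempty set $S$ is a *core* if

- (i) $\sum_w\min(X_{uw},X_{vw})\ge1/2$ for all $u,v\in S$;
- (ii) every feasible partition has a cluster $T$ with $|T\cap S|>|T|/2$.

Let $\mathcal Z$ be a family of disjoint cores. Write $Z$ for their union and $r=k-|\mathcal Z|$. Consider the following system in nonnegative variables $x_{vw}$ and $y_w$, for $v,w\in V$:
$$x_{vw}\le X_{vw},\qquad x_{vw}\le y_w,\qquad y(V)\le r,\qquad\sum_wx_{vw}\ge1-2X(v,Z).\tag{5}$$
It says that $r$ fractional centers suffice for the vertices that are not well attached to the cores.

**Lemma 3.3.** *If (5) has no solution, we can find in polynomial time a linear inequality that holds on $\mathcal P$ and is violated by $X$.*

*Proof.* Fix $\mathcal Z$. We first show that (5) is solvable when $X$ is replaced by $X^*=I-K_\Gamma$, for any feasible $\Gamma$. Call $T\in\Gamma$ *captured* if $|T\cap Z|>|T|/2$. By (ii) and the disjointness of the cores, at least $|\mathcal Z|$ clusters are captured. For each uncaptured $T$, put $x_{vw}=y_w=1/|T|$ for $v,w\in T$. Set all other variables to zero. Then $y(V)\le r$. A vertex $v$ in a captured cluster has $1-2X^*(v,Z)<0$, and every other vertex has $\sum_wx_{vw}=1$. So (5) holds.

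Including the sign constraints, (5) has the form $Mz\le b(X)$, with $M$ fixed and $b$ affine. If it is infeasible, linear programming finds $\xi\ge0$ with $\xi^TM=0$ and $\xi^Tb(X)<0$. By the previous paragraph, $\xi^Tb(\cdot)\ge0$ on $\mathcal P$. □

**Lemma 3.4.** *Let $(x,y)$ solve (5). Suppose that a nonempty $S\subseteq V\setminus Z$ is not leaky and that $y(S)\le6/5$. Then $S'=\{v\in S:X(v,V\setminus S)\le1/20\}$ is a core.*

*Proof.* By (4) and Markov's inequality, $|S\setminus S'|\le|S|/5$. In particular, $S'$ is nonempty.

Since $Z\subseteq V\setminus S$, every $v\in S'$ satisfies
$$\sum_{w\in S}x_{vw}\ge1-2X(v,Z)-X(v,V\setminus S)\ge\tfrac{17}{20}.$$
Hence, for $u,v\in S'$,
$$\sum_w\min(X_{uw},X_{vw})\ge\sum_{w\in S}(x_{uw}+x_{vw}-y_w)\ge\tfrac{17}{10}-\tfrac65=\tfrac12.$$
This is (i).

For (ii), let $\Gamma$ be feasible. Applying (4) to $I-K_\Gamma$ gives $\|K_\Gamma\mathbf e_S\|^2\le|S|/100$. As $K_\Gamma$ is a projection,
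$$\|K_\Gamma\mathbf e_{S'}\|^2\le\Big(\tfrac1{10}+\tfrac1{\sqrt5}\Big)^2|S|<\tfrac25|S|\le\tfrac12|S'|.$$
On the other hand,
$$\|K_\Gamma\mathbf e_{S'}\|^2=\sum_{T\in\Gamma}|T\cap S'|\Big(1-\frac{|T\cap S'|}{|T|}\Big).$$
If no cluster had a strict majority in $S'$, this sum would be at least $|S'|/2$. □

### 3.2 Sufficient Conditions

We next give ways to build families of small cost. The first shows that the cost of the cores does not depend on their number.

**Lemma 3.5.** *Every family of disjoint cores has cost at most $8$.*

*Proof.* Fix $f$ and put $\eta_v=\sum_wX_{vw}(f_v-f_w)^2$. For $u,v$ in a core $S$, property (i) gives
$$\tfrac12(f_u-f_v)^2\le\sum_w\min(X_{uw},X_{vw})(f_u-f_v)^2\le2\eta_u+2\eta_v.$$
Hence $K_S[f]\le4\sum_{v\in S}\eta_v$. Now sum over the cores and use $\sum_{v\in V}\eta_v=2(I-X)[f]\le2L[f]$. □

To *dissolve* a subfamily $\mathcal D$ of a partition $\Gamma$ is to move each vertex of each $S\in\mathcal D$ into some cluster of $\Gamma\setminus\mathcal D$. Vertices of the same cluster may go to different places. No other vertex moves.

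**Lemma 3.6.** *Let $\Gamma$ be a partition of $V$ of cost at most $C$, where $C\ge1$, and let $\kappa\ge1$ be a power of $4$. Let $\mathcal D\subseteq\Gamma$. Suppose each $S\in\mathcal D$ is given a probability distribution $(q_{ST})$ on $\{T\in\Gamma\setminus\mathcal D:R_\Gamma(S,T)\le\kappa\}$, such that*
$$\sum_{S\in\mathcal D}\sum_T|S|\,q_{ST}\,(g_S-g_T)^2\le\kappa L_\Gamma[g]\qquad\text{for all }g\in\mathbb R^\Gamma.$$
*Then in polynomial time we can dissolve $\mathcal D$ and obtain a partition of cost at most $2^{19}\kappa C$.*

*Proof.* Let $Y$ be a resistive embedding of $L_\Gamma$, and let $S(v)$ be the cluster of $v$. For each vertex $v$ with $S(v)\in\mathcal D$, let $u_v$ equal $Y_{S(v)}-Y_T$ with probability $q_{S(v)T}$. By (1) and (2), Lemma 2.3 applies. It selects a destination $\pi(v)\in\Gamma\setminus\mathcal D$ for each such $v$. Put $\pi(v)=S(v)$ for all other vertices. By (1) again,
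$$\sum_v(g_{S(v)}-g_{\pi(v)})^2\le2^{15}\kappa L_\Gamma[g]\qquad\text{for all }g.$$

Given $f\in\mathbb R^V$, let $g_S$ be its mean on $S$, so that $\hat g=f-K_\Gamma f$. Since $L\preceq2I$,
$$L_\Gamma[g]\le2L[f]+4\|K_\Gamma f\|^2\le6C\,L[f].$$
The new partition $\Gamma'$ therefore satisfies
$$K_{\Gamma'}[f]\le\sum_v(f_v-g_{\pi(v)})^2\le2C\,L[f]+2^{16}\kappa\cdot6C\,L[f]\le2^{19}\kappa C\,L[f].\qquad\square$$

The next two statements are proved in Sections 5 and 6, respectively.

**Theorem 3.7.** *Let $U\subseteq V$ be nonempty. Let $x\in\mathbb Q_{\ge0}^{U\times V}$ have all row sums equal to $1$, and let $y\in\mathbb Q^V$ satisfy $x_{vw}\le y_w$ and $y(V)\le t$. Suppose that $\sum_{v,w}x_{vw}(f_v-f_w)^2\le4L[f]$ for all $f$. Then in polynomial time we can partition $U$ into at most $1600t$ sets, with cost at most $400$.*

**Theorem 3.8.** *Let $\Gamma$ be a partition of $V$ of cost at most $C$, where $C\ge1$. Let $\mathcal A\subseteq\Gamma$ be a nonempty family of leaky clusters. In polynomial time we can dissolve some $\mathcal D\subseteq\mathcal A$ with $|\mathcal D|\ge|\mathcal A|/16$ and obtain a partition of cost at most $2^{33}C$.*

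### 3.3 Main Algorithm

**Input.** The Laplacian $L$, the integer $k$, and a rational $n\times n$ matrix $X$.

**Output.** A partition of $V$, or an inequality separating $X$ from $\mathcal P$.

1. *(Admissibility)* If $X$ is not admissible, return a violated linear inequality from (a)–(c). Otherwise set $\mathcal Z\leftarrow\emptyset$.
2. *(Budget)* Set $Z\leftarrow\bigcup\mathcal Z$ and $r\leftarrow k-|\mathcal Z|$. Find a solution $(x,y)$ of (5). If there is none, return the inequality of Lemma 3.3.
3. *(Free Clusters)* Let $U=\{v\notin Z:X(v,Z)\le1/4\}$. Partition $U$ by Theorem 3.7, and call the parts *free*. Let $\Gamma$ consist of the cores, the free clusters, and the remaining vertices as singletons.
4. *(Attachment)* Dissolve these remaining singletons into the cores, by Lemma 3.6.
5. *(Reduction)* While there are more than $r$ free clusters:
   - (a) If some free cluster $S$ is not leaky and has $y(S)\le6/5$, add the core $S'$ of Lemma 3.4 to $\mathcal Z$. Discard $\Gamma$ and go to Step 2.
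   - (b) Otherwise apply Theorem 3.8 to the family of leaky free clusters. Free clusters that survive remain free.
6. Return $\Gamma$.

**Theorem 3.9.** *The algorithm runs in polynomial time. It returns either a linear inequality that holds on $\mathcal P$ and is violated by $X$, or a partition of $V$ with at most $k$ clusters and cost at most an absolute constant $C_0$.*

*Proof.* If (b) fails in Step 1, Gaussian elimination finds a rational $f$ with $(I-X)[f]>L[f]$. The other conditions are explicit. So Step 1 returns only valid inequalities, and Lemma 3.3 shows the same for Step 2. Consider a pass in which (5) is feasible. Then $r\ge0$.

*Step 3.* Each row of $x$ indexed by $U$ has sum at least $1/2$. Scale these rows to have sum $1$. The scaled entries are at most $2y_w$ and at most $2X_{vw}$, and
$$\sum_{v,w}2X_{vw}(f_v-f_w)^2\le4L[f].$$
Thus Theorem 3.7 applies with $2y$ in place of $y$ and with $t=2r$. It gives at most $3200r$ free clusters. (If $U$ is empty there are none.) By Lemma 3.5, the cost of $\Gamma$ is at most $408\le2^9$.

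*Step 4.* For $v\notin Z\cup U$ and $S\in\mathcal Z$, put $q_{\{v\}S}=X(v,S)/X(v,Z)$, which is at most $4X(v,S)$. By (c) and (3), this distribution is supported on cores at resistance at most $2$ from $\{v\}$. Also,
$$\sum_{v\notin Z\cup U}\sum_{S\in\mathcal Z}q_{\{v\}S}(g_{\{v\}}-g_S)^2\le4(I-X)[\hat g]\le4L_\Gamma[g].$$
So Lemma 3.6 applies with $\kappa=4$, and the cost becomes at most $2^{30}$.

*Step 5.* From now on $\Gamma$ consists of the free clusters and $|\mathcal Z|$ other clusters. Vertices of $Z$ never move, so the free clusters stay disjoint from $Z$. Hence Step 5(a) adds a core that is disjoint from the previous ones. There are therefore at most $n+1$ passes.

Suppose Step 5(b) is reached with $m>r$ free clusters. Every non-leaky free cluster has $y(S)>6/5$, so there are at most $5r/6$ of them. More than $m/6$ free clusters are then leaky, and Theorem 3.8 removes at least $m/96$. Since $3200\,(95/96)^{800}<1$, Step 5(b) runs at most $800$ times in a pass.

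Each pass builds its partition afresh. So a returned partition has at most $|\mathcal Z|+r=k$ clusters, and its cost is at most $C_0:=2^{30+33\cdot800}$.

The subroutines hand one another only sets, partitions, and the solution of (5). Thus bit lengths do not accumulate, and the running time is polynomial. □

## 4 O(1)-Approximation Algorithm and Hardness of Approximation

We can now prove the main result.

**Theorem 4.1.** *There are an absolute constant $\alpha$ and a deterministic polynomial-time algorithm with the following guarantee. Given a connected weighted graph $G$ and $1\le k<n$, the algorithm outputs a partition $\Gamma$ into exactly $k$ nonempty clusters such that*
$$L_G\succeq\frac{\lambda_{\mathsf{OPT}}}{\alpha}K_\Gamma.$$

*Proof.* Fix a rational guess $\lambda>0$, and put
$$L_0=L_G/\lambda,\qquad L=2\big(I-(I+L_0)^{-1}\big).$$
For $s=\operatorname{Tr}L_0$, the matrix $sI-L_0$ is nonnegative with row sums $s$. The Neumann series shows that $(I+L_0)^{-1}=\big((1+s)I-(sI-L_0)\big)^{-1}$ is nonnegative with row sums $1$. Hence $L$ is a graph Laplacian. It arises from $L_0$ by applying $z\mapsto2z/(1+z)$ to the eigenvalues. So its graph is connected, $L\preceq2I$, and $L\preceq2L_0$.

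If $\lambda\le\lambda_{\mathsf{OPT}}$, an optimal partition $\Gamma^*$ has $K_{\Gamma^*}\preceq L_0$. Then
$$(I+L_0)^{-1}\preceq(I+K_{\Gamma^*})^{-1}=I-\tfrac12K_{\Gamma^*}.$$
That is, $K_{\Gamma^*}\preceq L$, and $\mathcal P$ is nonempty.

The vertices of $\mathcal P$ have encoding length $O(n^2\log n)$. Run the ellipsoid method on $\mathcal P$, answering each query with Theorem 3.9, and stop as soon as a partition is returned. Until then, every answer is a correct answer of a separation oracle. If the method outputs a point of $\mathcal P$, apply Theorem 3.9 to that point. It cannot be separated, so we get a partition.

In polynomial time we thus either learn that $\mathcal P$ is empty, in which case $\lambda>\lambda_{\mathsf{OPT}}$, or find $\Gamma$ with at most $k$ clusters and
$$K_\Gamma\preceq C_0L\preceq(2C_0/\lambda)L_G.$$

For every $k$-partition, $K_\Gamma$ is a nonzero projection that annihilates $\mathbf e$. Hence $1/\operatorname{Tr}L_G^\dagger\le\lambda_{\mathsf{OPT}}\le\operatorname{Tr}L_G$. Try $\lambda=2^{-j}\operatorname{Tr}L_G$ for $j=0,1,2,\dots$ until a partition is found. This takes polynomially many trials, and the successful guess has $\lambda\ge\lambda_{\mathsf{OPT}}/2$. Finally, split clusters until there are exactly $k$. The theorem follows with $\alpha=4C_0$. □

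### 4.1 Hardness of Approximation

The ratio cannot be brought arbitrarily close to $1$.

**Theorem 4.2.** *It is NP-hard to distinguish $\lambda_{\mathsf{OPT}}\ge280/17$ from $\lambda_{\mathsf{OPT}}\le16$, even for $4$-regular graphs with weights in $\{1,7\}$. Hence no ratio below $35/34$ is achievable in polynomial time unless P = NP.*

*Proof.* It is NP-hard to decide whether a connected cubic graph $H$ on $N$ vertices has an independent set of size $t$ [20]. Let $A_H$ be the adjacency matrix of $H$. Form $G$ from two copies of $H$ by joining the two copies of each vertex with an edge of weight $7$, called a *rung*. Put $k=2N-t$.

Suppose some cluster of $\Gamma$ meets two different rungs. Let $f$ be the indicator of one of them. Then $L_G[f]=6$ and $K_\Gamma[f]\ge1/2$, so $\lambda(\Gamma)\le12$.

Every other $k$-partition consists of $t$ rungs, indexed by some $J\subseteq V(H)$, together with singletons. Both $L_G$ and $K_\Gamma$ preserve the space of vectors $(f,f)$ and the space of vectors $(f,-f)$. On the first space $K_\Gamma$ vanishes. On the second, $L_G$ acts as $17I-A_H$, and $K_\Gamma$ acts as the coordinate projection $\Pi_J$. So $\lambda(\Gamma)$ is the largest $\lambda$ with $\lambda\Pi_J\preceq17I-A_H$.

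If $J$ contains an edge $ij$, testing on $\mathbf e_{\{i,j\}}$ gives $\lambda(\Gamma)\le16$.

Suppose $J$ is independent. Since $\|A_H\|\le3$, we have $(17I-A_H)^{-1}\preceq(17I+A_H)/280$. As $\Pi_JA_H\Pi_J=0$, it follows that $\Pi_J(17I-A_H)^{-1}\Pi_J\preceq\frac{17}{280}I$. This is equivalent to $\lambda(\Gamma)\ge280/17$. □

## 5 Rounding a Fractional Clustering

This section proves Theorem 3.7. We first smooth the resistive embedding, so that the fractional cost matrix has both small norm and small trace. We then run a local search in which the metric changes with the current solution.

**Smoothing.** Let $D_z=\sum_{v\in U}x_{vz}$, and ignore indices $z$ with $D_z=0$. For $v,w\in U$, define
$$P_{vw}=\sum_z\frac{x_{vz}x_{wz}}{D_z},\qquad y'_w=\sum_z\frac{y_zx_{wz}}{D_z}.$$
The matrix $P$ is symmetric, stochastic and PSD, so $0\preceq P\preceq I$. Also $P_{vw}\le y'_w$ and $y'(U)\le t$. In particular, $\operatorname{Tr}P\le t$ and $t\ge1$.

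For $f\in\mathbb R^V$, let $\bar f_z=\sum_vx_{vz}f_v/D_z$. A weighted mean minimizes the weighted squared error, so
$$(I-P)[f|_U]=\sum_z\sum_vx_{vz}(f_v-\bar f_z)^2\le\sum_{v,z}x_{vz}(f_v-f_z)^2\le4L[f].$$
Let $Y_U$ consist of the columns indexed by $U$ of a resistive embedding of $L$. By (1), the matrix $B=\frac12Y_U(I-P)^{1/2}$ has $\|B\|\le1$.

Let $p_v$, for $v\in U$, be the columns of the rational matrix $\frac12Y_UP$. Their fractional cost matrix is
$$M^*=\sum_{v,w\in U}P_{vw}(p_v-p_w)^{\otimes2}=2BP^2B^T.$$
Therefore
$$M^*\preceq2I,\qquad\operatorname{Tr}M^*\le2\operatorname{Tr}P^2\le2t.\tag{6}$$

**Local search.** A solution is a map $\sigma:U\to U$. Its *centers* are the elements of $\sigma(U)$, and its clusters are the nonempty fibers of $\sigma$. Put
$$M=\sum_v(p_v-p_{\sigma(v)})^{\otimes2},\qquad\Psi=2^{-|\sigma(U)|}\det(80I-M).$$
We start with the identity map and maintain $M\prec80I$. For the current solution, let
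$$W=(80I-M)^{-1},\qquad d_{vw}=W[p_v-p_w],\qquad a_v=d_{v\sigma(v)}.$$
Note that $\sqrt{d_{vw}}$ satisfies the triangle inequality. Let $A_w=\{v:a_v\ge20d_{vw}\}$. We apply the first available move from the following list, and stop when there is none.

1. If $a_v\ge5$ for some $v$, set $\sigma(v)\leftarrow v$.
2. If $\sum_{v\in A_w}a_v\ge5$ for some $w$, greedily choose $A\subseteq A_w$ with $5\le\sum_{v\in A}a_v\le10$. Reassign all of $A$ to $w$.
3. If $i\ne j$ are centers with $\sum_{v\in\sigma^{-1}(i)}d_{vj}\le1/4$, reassign all of $\sigma^{-1}(i)$ to $j$.

**Claim 5.1.** *The search maintains $M\prec80I$ and stops after at most $2|U|$ moves.*

*Proof.* Apply Lemma 2.1 with $N=80I-M$, taking its two PSD matrices to be the terms removed from $M$ and the terms added to $M$. Moves 1 and 2 have $a\ge5$ and $b\le1/2$, and they add at most one center. So they multiply $\Psi$ by at least $6\cdot\frac12\cdot\frac12=\frac32$. Move 3 has $b\le1/4$ and removes a center, so it multiplies $\Psi$ by at least $\frac34\cdot2=\frac32$.

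Initially $\Psi=2^{-|U|}\det(80I)$, and $\Psi$ never exceeds $\det(80I)$. □

Now consider the final solution. Put
$$a_v^*=\sum_wP_{vw}d_{vw},\qquad c=\sum_va_v=W\bullet M,\qquad c^*=\sum_va_v^*=W\bullet M^*.$$

**Claim 5.2.** *We have $c\le11t$ and $c^*\le0.3t$.*

*Proof.* We have $80W=I+WM$, and $WM$ is PSD because $W$ and $M$ commute. By (6),
$$80c^*=\operatorname{Tr}M^*+(WM)\bullet M^*\le2t+2c.$$
Since moves 1 and 2 are unavailable,
$$c=\sum_{v,w}P_{vw}a_v\le20\sum_{v,w}P_{vw}d_{vw}+\sum_wy'_w\sum_{v\in A_w}a_v\le20c^*+5t.$$
Together these give $c\le(t+c)/2+5t$. So $c\le11t$ and $c^*\le24t/80$. □

**Claim 5.3.** *There are at most $1600t$ centers.*

*Proof.* We may assume there are at least two. For a center $i$, let $\Delta_i$ be the minimum of $d_{ij}$ over the other centers $j$. By the triangle inequality, the sets $B_i=\{w\in U:d_{iw}<\Delta_i/4\}$ are disjoint. So at most $2t$ centers have $y'(B_i)\ge1/2$.

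Let $i$ be any other center, and let $v\in\sigma^{-1}(i)$. Row $v$ of $P$ has mass at least $1/2$ outside $B_i$. Thus
$$\Delta_i/8\le\sum_wP_{vw}d_{iw}\le2a_v+2a_v^*.$$
If $j$ attains $\Delta_i$, then $d_{vj}\le2a_v+2\Delta_i\le34a_v+32a_v^*$. Since move 3 is unavailable,
$$\sum_{v\in\sigma^{-1}(i)}(34a_v+32a_v^*)>\tfrac14.$$
The number of centers is therefore at most $2t+4(34c+32c^*)\le1600t$. □

*Proof of Theorem 3.7.* Output the partition $\Pi$ of $U$ into fibers of $\sigma$, and view $K_\Pi$ as a $U\times U$ matrix. Replacing each center by the mean of its cluster can only decrease $M$ in the PSD order. Hence $\frac14Y_UPK_\Pi PY_U^T\preceq M\prec80I$, and
$$\|K_\Pi Y_U^T\|\le\|K_\Pi PY_U^T\|+\|(I-P)Y_U^T\|\le\sqrt{320}+2\|B\|<20.$$
By (1), the cost of $\Pi$ is at most $400$. Claims 5.1 and 5.3 bound the running time and the number of clusters. □

## 6 Dissolving Leaky Clusters

This section proves Theorem 3.8. The capacity of a cluster says something only about that cluster, and different clusters might seem to compete for the same edges. The following elementary fact about graph energies will show that the competition is limited.

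For a map $F$ from the vertices of a weighted graph to Euclidean space, write $\mathcal E(F)=\sum_{b<c}w_{bc}\|F_b-F_c\|^2$.

**Lemma 6.1.** *Let $\mathcal A$ be a set of vertices. Suppose the numbers $\rho_a\ge0$ satisfy $\rho_a+\rho_{a'}\le\|F_a-F_{a'}\|$ for all distinct $a,a'\in\mathcal A$. Put $g_a(b)=\max(0,\rho_a-\|F_b-F_a\|)$. Then $\sum_{a\in\mathcal A}\mathcal E(g_a)\le\mathcal E(F)$.*

*Proof.* The functions $g_a$ have disjoint supports. Fix an edge $bc$. We claim that
$$\sum_a(g_a(b)-g_a(c))^2\le\|F_b-F_c\|^2.$$
If at most one $g_a$ is nonzero on $\{b,c\}$, this follows from the triangle inequality. Otherwise $g_a(b)>0$ and $g_{a'}(c)>0$ for some $a\ne a'$, and the sum equals $g_a(b)^2+g_{a'}(c)^2$. In that case
$$g_a(b)+g_{a'}(c)\le\|F_a-F_{a'}\|-\|F_b-F_a\|-\|F_c-F_{a'}\|\le\|F_b-F_c\|,$$
which proves the claim. Multiply by $w_{bc}$ and sum over the edges. □

We now work in the contracted graph $L_\Gamma$, with resistive embedding $Y$. Its vertices are the clusters, which we denote by lowercase letters. Let $m=|\mathcal A|$. For $a\in\mathcal A$, put
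$$\mathcal N(a)=\{b\in\Gamma\setminus\{a\}:R_\Gamma(a,b)\le2\}.$$
By (3), $\mathcal N(a)$ contains every cluster that meets $N(a)$. It is nonempty, because $\operatorname{cap}(a)>0$. Since $a$ is leaky, every $g\in\mathbb R^\Gamma$ that vanishes on $\mathcal N(a)$ satisfies
$$L_\Gamma[g]\ge\operatorname{cap}(a)\,g(a)^2\ge\frac{|a|}{100}\,g(a)^2.\tag{7}$$

Consider nonnegative vectors $(p_{ab})$, indexed by the pairs with $a\in\mathcal A$, $b\in\Gamma\setminus\{a\}$ and $R_\Gamma(a,b)\le1600$. Let $\mathcal Q$ be the polytope of those that satisfy
$$\sum_bp_{ab}\le1\quad(a\in\mathcal A),\qquad\sum_{a,b}p_{ab}\ge m/2.$$
Put $M(p)=\sum_{a,b}|a|\,p_{ab}\,(Y_a-Y_b)^{\otimes2}$.

**Lemma 6.2.** *Some $p\in\mathcal Q$ has $\|M(p)\|\le800$.*

*Proof.* By the minimax theorem, it suffices to show that for every $W\succeq0$ with $\operatorname{Tr}W=1$, some $p\in\mathcal Q$ has $W\bullet M(p)\le800$.

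Let $\Pi$ be the orthogonal projection onto the span of $\{Y_a:a\in\mathcal A\}$, and define
$$F_b=\big(W^{1/2}Y_b,\ m^{-1/2}\,\Pi Y_b\big)\qquad(b\in\Gamma).$$
Since $YL_\Gamma Y^T\preceq I$, we have $\mathcal E(F)\le\operatorname{Tr}W+\frac1m\operatorname{Tr}\Pi\le2$. The second component ensures that
$$\|F_a-F_{a'}\|^2\ge R_\Gamma(a,a')/m\qquad(a,a'\in\mathcal A).\tag{8}$$

For $a\in\mathcal A$, let $b(a)$ minimize $\|F_a-F_b\|$ over $b\in(\mathcal N(a)\cup\mathcal A)\setminus\{a\}$, and let $\ell_a$ be the minimum. The radii $\rho_a=\ell_a/2$ satisfy the hypothesis of Lemma 6.1. The function $g_a$ equals $\ell_a/2$ at $a$ and vanishes on $\mathcal N(a)$. So (7) and Lemma 6.1 give
$$\sum_{a\in\mathcal A}\frac{|a|\,\ell_a^2}{400}\le\sum_{a\in\mathcal A}L_\Gamma[g_a]\le2.$$
That is, $\sum_a|a|\ell_a^2\le800$. Hence at least $m/2$ clusters $a\in\mathcal A$ have $|a|\ell_a^2\le1600/m$. Call them *good*.

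Let $a$ be good. If $b(a)\in\mathcal N(a)$, then $R_\Gamma(a,b(a))\le2$. Otherwise $b(a)\in\mathcal A$, and (8) gives $R_\Gamma(a,b(a))\le m\ell_a^2\le1600$. We therefore obtain a point of $\mathcal Q$ by setting $p_{a,b(a)}=1$ for good $a$ and all other entries to zero. It satisfies $W\bullet M(p)\le\sum_a|a|\ell_a^2\le800$. □

*Proof of Theorem 3.8.* The function $\|M(p)\|$ is convex, and $\mathcal Q$ is an explicit bounded rational polytope. By Lemma 6.2, approximate convex minimization [10] finds in polynomial time a rational $p\in\mathcal Q$ with $\|M(p)\|\le2^{10}$.

It remains to ensure that no cluster is sent to a cluster that is itself dissolved. For a uniformly random $\mathcal A'\subseteq\mathcal A$, each pair $(a,b)$ has $a\in\mathcal A'$ and $b\notin\mathcal A'$ with probability at least $1/4$. By the method of conditional expectations, we can find $\mathcal A'$ with
$$\sum_{a\in\mathcal A'}\theta_a\ge\frac m8,\qquad\text{where }\theta_a=\sum_{b\notin\mathcal A'}p_{ab}\le1.$$
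Let $\mathcal D=\{a\in\mathcal A':\theta_a\ge1/16\}$. Then $m/8\le|\mathcal D|+m/16$, so $|\mathcal D|\ge m/16$.

For $a\in\mathcal D$ and $b\notin\mathcal A'$, put $q_{ab}=p_{ab}/\theta_a$, which is at most $16p_{ab}$. By (1), the hypotheses of Lemma 3.6 hold with $\kappa=2^{14}$. Dissolving $\mathcal D$ gives cost at most $2^{33}C$. □

## 7 An Application: Recovering Well Separated Clusters

Section 6 of [4] turns an approximation algorithm for $\lambda(\Gamma)$ into an algorithm that recovers a hidden partition. The error there is $O(k\phi/\lambda)$, in the notation below. With Theorem 4.1, the same argument loses no factor of $k$. For comparison, Sinop [23] obtains error $O(\sqrt{\phi/\lambda_{k+1}})$, which needs only an eigenvalue gap.

**Corollary 7.1.** *Suppose $G$ has a partition $\Gamma^*=\{T_1,\dots,T_k\}$ in which the edges leaving each $T_i$ have total weight at most $\phi|T_i|$, and $L_{G[T_i]}\succeq\lambda K_{T_i}$. If $\phi/\lambda$ is below an absolute constant, the clusters output by Theorem 4.1 can be numbered so that*
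$$|S_i\,\Delta\,T_i|\le O(\phi/\lambda)\min(|S_i|,|T_i|)\qquad\text{for all }i.$$

*Proof.* We have $L_G\succeq\lambda K_{\Gamma^*}$, so the output $\Gamma$ satisfies $K_\Gamma\preceq(\alpha/\lambda)L_G$. Let $\mathbf\Gamma$ and $\mathbf\Gamma^*$ be the matrices whose columns are the normalized cluster indicators. For a unit vector $c$ and $f=\mathbf\Gamma^*c$, we have $L_G[f]\le2\phi$. Therefore
$$\|\mathbf\Gamma^T\mathbf\Gamma^*c\|^2=1-K_\Gamma[f]\ge1-2\alpha\phi/\lambda.$$
By [4, Theorem 2.2], if $\sigma_{\min}(\mathbf\Gamma^T\mathbf\Gamma^*)^2\ge1-\varepsilon$ with $\varepsilon\le1/4$, the clusters can be matched so that $|S\,\Delta\,T|\le O(\varepsilon)\min(|S|,|T|)$. Apply this with $\varepsilon=2\alpha\phi/\lambda$. □

## 8 Conclusions

Spectral embedding of $k$ cliques has a constant-factor approximation with exactly $k$ clusters and, unless P = NP, no approximation scheme. The gap between the two constants is enormous, mostly because each round of Step 5(b) multiplies the cost. A one-round reduction would narrow it considerably.

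It would also be interesting to replace the ellipsoid method by a single compact relaxation, and to handle cliques weighted by vertex degrees. Lemma 3.6 uses the fact that all vertices have the same mass, so the latter does not follow from our proof.

## A Proof of Lemma 2.3

Divide all vectors by the rational number $\sqrt\kappa$, so that $\kappa=1$. We append $m$ coordinates that record which variable an outcome belongs to.

For each outcome $u$ of $u_i$ with probability $q>0$, create the two vectors $(u,\mathbf e_{\{i\}})$ and $(u,-\mathbf e_{\{i\}})$, each with weight $q/2$. Let $N$ be the number of vectors created. Each such vector $z$ has $\|z\|^2\le2$. The cross terms cancel, so the weighted sum of the matrices $z^{\otimes2}$ is block diagonal, with blocks $\sum_i\mathbb E\,u_i^{\otimes2}\preceq I$ and $I_m$.

Choose the least $b\ge13$ with $2^b\ge2N$, and round every weight up to a multiple of $2^{-b}$. The resulting weighted sum $M_b$ has norm at most $2$. Its last $m$ diagonal entries are at least $1$.

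For $\ell=b,b-1,\dots,14$, suppose the weights are nonnegative multiples of $2^{-\ell}$, and that their weighted sum $M_\ell$ has norm at most $3$. Let $O$ be the collection of vectors whose weight is an odd multiple of $2^{-\ell}$. Then
$$\sum_{z\in O}(z^{\otimes2})^2\preceq2\sum_{z\in O}z^{\otimes2}\preceq2^{\ell+1}M_\ell\preceq6\cdot2^\ell I.$$
Apply Theorem 2.2 to the matrices $z^{\otimes2}$ for $z\in O$, and add $s_z2^{-\ell}$ to the weight of $z$. The new weights are nonnegative multiples of $2^{-(\ell-1)}$, and
$$\|M_{\ell-1}-M_\ell\|\le13\sqrt6\cdot2^{-\ell/2}<32\cdot2^{-\ell/2}.$$
Since $\sum_{\ell\ge14}32\cdot2^{-\ell/2}<1$, the norm stays at most $3$ throughout, and $\|M_{13}-M_b\|<1$.

The last $m$ diagonal entries of $M_{13}$ are therefore positive. So for each $i$, some vector created from $u_i$ has positive weight, and that weight is at least $2^{-13}$. Choose the corresponding outcome. Restricting $M_{13}$ to the original coordinates gives
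$$\sum_iu_i^{\otimes2}\preceq3\cdot2^{13}I\preceq2^{15}I.\qquad\square$$
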